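# Maximizing Non-Linear Concave Functions in Fixed Dimension with a Polynomial Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F$ be a piecewise polynomial concave function on a convex set $\mathcal P\subseteq\mathbb R^d$. Suppose that an algorithm running in time $T$ either evaluates $F$ at a given point or separates the point from $\mathcal P$ by a concave polynomial. Suppose also that it depends on the point only through polynomials of fixed degree. Toledo showed that for fixed $d$ one can maximize $F$ in time $O(T^{2^d})$, and asked for a better dependence on $d$. We give a deterministic algorithm that computes $\sup_{\mathcal P}F$ in time $O(T^{d^2+d+1}\operatorname{polylog}T)$ on a real RAM with root finding. The degree affects only the constant and the power of the logarithm.

When $\mathcal P$ is bounded and $F$ is a minimum of finitely many concave polynomials, an $\alpha$-approximate evaluator that returns one of them yields an $\alpha$-approximate maximum in the same time. This answers Toledo's other question. We also show that the exponent cannot be linear in $d$. For large $d$ there is an evaluator with quadratic comparisons and random access to a large input for which maximization takes time $\Omega(T^{d^{3/2}/4})$.

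## 1 Introduction

Let $F$ be a concave function on a convex set $\mathcal P\subseteq\mathbb R^d$, with $d$ fixed. We are given an *evaluator*, an algorithm that on input $x$ returns $F(x)$ or a concave polynomial that separates $x$ from $\mathcal P$. It runs in time $T$ and branches on the signs of polynomials in $x$ of degree at most $\delta$. We want to maximize $F$ in a number of operations that is bounded in terms of $T$ alone.

Megiddo's parametric search [13] does this for $d=1$. When all the polynomials are linear, Cohen and Megiddo [8] and Norton, Plotkin and Tardos [14] do it in time $T^{O(d)}$. Toledo [15] treated arbitrary fixed $\delta$ and obtained the bound $O(T^{2^d})$. He left two problems open: to improve the dependence on the dimension, and to extend his one-dimensional result on approximate evaluators to higher dimensions. We know of no published bound for the general problem whose exponent is subexponential in $d$.

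Our main result (Theorem 2) is the bound
$$O\big(T^{d^2+d+1}\operatorname{polylog}T\big)$$
for computing $\sup_{\mathcal P}F$. It holds for every fixed $\delta$, with non-linear pieces, comparisons and separating polynomials. A maximizer is also found if $F$ is continuous and has one. If the evaluator makes its comparisons in $T_p$ rounds of at most $P$ each, the bound becomes $O(Th^{d^2+d}\operatorname{polylog}h)$ with $h=T_p\log 2P$. The corresponding power of $h$ in [15] is $2^d-1$, so ours is smaller for all $d\ge5$.

A linear comparison is resolved by a recursive call on a hyperplane. A curved comparison surface also has lower dimension. However, the part of it that may still contain the optimum can fall into many pieces, which follow different paths of the evaluator. Toledo isolates one piece by simulating the entire $(d-1)$-dimensional algorithm, and this squares the running time with each dimension.

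We follow all the pieces instead. There are few of them whenever the remaining region has a short description, so the problem becomes that of shortening a long list of convex constraints. We do this by a second recursion, whose subproblems only have to exclude *most* of a given family of sets. At depth $r$, these sets are intersections of $r$ sets, one from each of $r$ lists. Since $s$ polynomials have only $O(s^d)$ sign patterns, the subproblems at depth $d+1$ are solved by sampling alone. Each of the $d+1$ levels above them costs a factor of about $T^d$.

The algorithm never assumes that the answers of the evaluator are consistent with a concave function. It therefore also solves Toledo's second problem (Theorem 3): a minimum of finitely many concave polynomials on a bounded domain can be approximately maximized, in any fixed dimension, given an approximate evaluator.

Our last result (Theorem 4) is that no general theorem of this kind can match the linear case. Already for $\delta=2$, the exponent must exceed $d^{3/2}/4$ for large $d$. The hard evaluator searches a table much larger than its running time. The bound therefore limits the general method, and not any particular graph problem.

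Several ingredients have earlier sources. Fernández-Baca [11] simulates several computation paths at once in non-linear parametric search. Sampling constraints and discarding those that are settled is in the spirit of Clarkson [7] and of Chazelle and Matoušek [5]. Our use of Helly's theorem follows the usual proof that centerpoints exist. The count that ends our recursion is the one that bounds dp-rank by VC-density in model theory; see [2].

We use the model of [15], a real RAM that finds the roots of polynomials of constant degree in constant time. Hidden constants and powers of logarithms depend on $d$ and $\delta$, and they are very large. We write $\tilde O(\cdot)$ to hide a factor $(\log h)^{O(1)}$.

## 2 Evaluators and Cut Trees

**Definition** An algorithm is *polynomial in $x$ with degree $\delta$* if every variable that depends on $x$ holds a polynomial in $x$ of degree at most $\delta$, and every branch that depends on $x$ tests the sign of such a variable. The coefficients depend on $x$ only through the outcomes of earlier branches.

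**Definition** An *evaluator* for $(\mathcal P,F)$ is such an algorithm with the following output. For $x\in\mathcal P$ it returns a polynomial whose value at $x$ is $F(x)$. For $x\notin\mathcal P$ it returns a concave polynomial $p$ with $p(x)<0$ and $p\ge0$ on $\mathcal P$.

These are the evaluators of [15]. We work with a more abstract object.

**Definition** A *cut tree* of depth $h\geq 2$ is a ternary decision tree on $\mathbb R^d$. Each internal node $v$ tests the sign of a polynomial $q_v$, and each leaf $v$ carries a polynomial map $a_v:\mathbb R^d\to\mathbb R^d$. All degrees are bounded by a constant.

We pad the tree so that all leaves have depth $h$, and write $C_v$ for the set of points that reach $v$. If $x$ reaches the leaf $v$, we put $a(x)=a_v(x)$ and
$$H_x=\{y: a(x)\cdot(y-x)>0\}.$$
A *trace* of $x$ reports the path of $x$, the polynomials on it and the data at its leaf. Traces are our only access to the tree.

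An *open halfspace* is a set $\{y:b\cdot y>\beta\}$, where $b=0$ is allowed. Since $x\notin H_x$, the open halfspaces $H_x$ have no common point. Our task will be to find a small part of the tree that shows this.

### 2.1 Semi-Algebraic Tools

A set has *complexity* at most $c$ if it is a Boolean combination of sign conditions on at most $c$ polynomials of degree at most $c$. We use five standard facts, always with a fixed number of variables.

**Fact 1** (quantifier elimination [3]). A set defined by a first-order formula of bounded length from sets of bounded complexity has bounded complexity, and can be computed in constant time.

**Fact 2** (cylindrical decomposition [1, 3]). Given $s$ polynomials of degree at most $c$, one can partition the space in time $s^{O(1)}$ into connected cells on which their signs are constant, with a sample point in each cell. The projections of the cells onto the first few coordinates form a partition of the same kind. The complexity of each cell is bounded in terms of $c$ and the number of variables, *independently of $s$*.

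The last statement holds because a cell is described by at most two roots of projection polynomials per coordinate, and the degrees of these polynomials do not depend on $s$.

**Fact 3** [3]. Any $s$ polynomials of bounded degree have $O(s^d)$ sign patterns on $\mathbb R^d$.

**Fact 4** [4, §2.8]. A nonempty semi-algebraic set $A$ satisfies $\dim(\overline A\setminus A)<\dim A$.

**Fact 5** ($\eta$-approximations [5]). Fix $\eta>0$ and a semi-algebraic relation between *objects* and *ranges*, each given by a bounded number of reals. From a list of $n\ge1$ objects one can select, deterministically in time $O(n)$, a nonempty sublist of constant size with the following property. For every range, the fractions of the list and of the sublist that are related to it differ by at most $\eta$.

The subsystem oracle that [5] requires is supplied by Facts 1 and 2.

## 3 Searching a Cut Tree

The algorithm *records* pieces as it runs. A piece is a nonempty set of bounded complexity that lies in $C_v$ for a known leaf $v$. Let $X$ be the union of the pieces recorded so far, and let
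$$K=\bigcap_{x\in X}H_x .$$
Initially $K=\mathbb R^d$, and our goal is $K=\emptyset$. We never compute $K$. A set is *dead* if it is disjoint from $K$. Since $K$ only shrinks, a dead set stays dead.

**Definition** Let $G_1,\dots,G_r$ be nonempty lists of sets. The *weight* $w(A)$ of $A\subseteq\mathbb R^d$ is the fraction of tuples $(D_1,\dots,D_r)\in G_1\times\dots\times G_r$ for which $A\cap D_1\cap\dots\cap D_r\ne\emptyset$. For $r=0$ this means that $w(\emptyset)=0$ and every other set has weight 1.

Weight is monotone, and $w(A\cup A')\le w(A)+w(A')$. If the lists consist of dead sets and $r\ge1$, then $K$ has weight zero. The point of the next lemma is to find a *simple* superset of $K$ whose weight is small.

**Lemma 1** *For $0\le r\le d+1$ there is a procedure $\mathrm{Cover}(G_1,\dots,G_r;\epsilon)$ as follows. Its input is a number $0<\epsilon<1$ and $r$ nonempty lists, each of at most $m$ dead sets of complexity at most $c$. It records some pieces and returns a set $S$ that contains the resulting $K$ and has $w(S)\le\epsilon$. Moreover:*

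*(a) The complexity of $S$ is at most a number $\phi_r(c,\epsilon)$ that does not depend on $m$ or $h$.*

*(b) For fixed $c,\epsilon,m$, the procedure uses $\tilde O(h^{d(d+1-r)})$ traces and $\tilde O(h^{d(d+1-r)+1})$ other operations.*

We prove the lemma by downward induction on $r$. Throughout the proof, a complexity called *bounded* is independent of both $m$ and $h$. The constants in $O(\cdot)$ and $\tilde O(\cdot)$ may depend on $m$.

### 3.1 The Innermost Level

Let $r=d+1$. Draw $n$ independent uniform members $D_{i,1},\dots,D_{i,n}$ from each list $G_i$. Call an index tuple $(j_1,\dots,j_{d+1})$ *private* if some point lies in $D_{1,j_1},\dots,D_{d+1,j_{d+1}}$ and in no $D_{i,j}$ with $j\ne j_i$.

Different private tuples give different patterns of membership in the drawn sets. By Fact 3 there are at most $Cn^d$ of them, where $C$ depends only on $c$ and $d$. There are $n^{d+1}$ tuples in all, so by symmetry $(n,\dots,n)$ is private with probability at most $C/n$.

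Let $S$ be the complement of the union of the $D_{i,j}$ with $j<n$. These sets are dead, so $S\supseteq K$. The tuple $(n,\dots,n)$ is private exactly when $S$ meets $D_{1,n}\cap\dots\cap D_{d+1,n}$. Hence the expectation of $w(S)$ is at most $C/n$.

Take $n=\lceil C/\epsilon\rceil$ and try all $O(1)$ choices of the draws. One of them gives $w(S)\le\epsilon$, and $S$ has complexity at most $(d+1)nc$. This proves Lemma 1 for $r=d+1$, with no traces at all.

### 3.2 Shortening a List of Constraints

From now on let $r\le d$, and assume Lemma 1 for $r+1$. Fix $G_1,\dots,G_r$ and their weight $w$, and put
$$\gamma=\frac{\epsilon}{d(d+1)}.$$

**Definition** A *$t$-constraint* is a pair $(Q,E)$ of sets such that $Q$ is an intersection of open halfspaces, $K\subseteq Q\cup E$, and $w(E)\le t$. Its complexity is the larger of those of $Q$ and $E$. For a list $L$ of constraints, $Q(L)$ denotes the intersection of their sets $Q$.

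Thus $Q$ is a convex restriction on $K$ that holds outside a light set of exceptions. A $t$-constraint remains one as $K$ shrinks.

**Lemma 2** *Given a list $L$ of $n$ $t$-constraints of bounded complexity, one can find a list $L'$ of $O(\log(n+2))$ $(t+\gamma)$-constraints of bounded complexity such that $Q(L')\subseteq Q(L)$. This takes $O(\log(n+2))$ calls to Cover with $r+1$ lists, and $O(n+1)$ other operations.*

**Proof:** Each $(Q,E)\in L$ gives a dead set $D=\mathbb R^d\setminus(Q\cup E)$. Let $c'$ bound the complexities of these sets and of the members of $G_1,\dots,G_r$. Put $\phi=\phi_{r+1}(c',\gamma/4)$. We work in rounds, each of which removes at least half of the remaining members of $L$.

In a round, apply Fact 5 with $\eta=\gamma/4$ to the dead sets of the remaining members. The ranges are the sets of complexity at most $\phi+rc'$, and the relation is "intersects". Let $G_{r+1}$ be the resulting sublist, and compute
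$$S=\mathrm{Cover}(G_1,\dots,G_{r+1};\gamma/4).$$
There is no circularity here: the length of $G_{r+1}$ depends on $\phi$, but by Lemma 1(a), $\phi$ does not depend on that length.

The guarantee of Cover says that the average of $w(S\cap D)$ over $D\in G_{r+1}$ is at most $\gamma/4$. Every set $S\cap D_1\cap\dots\cap D_r$ is a range. So the average of $w(S\cap D)$ over all remaining members is at most $\gamma/2$, and at least half of them have $w(S\cap D)\le\gamma$. We remove these members. Each of them satisfies $S\setminus Q\subseteq(S\cap D)\cup E$, and therefore
$$w(S\setminus Q)\le t+\gamma. \tag{1}$$

We replace the removed members by constraints that describe *all* the open halfspaces $H$ with $w(S\setminus H)\le t+\gamma$. Write $H(b,\beta)=\{y:b\cdot y>\beta\}$. Apply Fact 2 in the variables $(b,\beta,y)$ to the polynomial $b\cdot y-\beta$ and to the polynomials that define $S$ and the members of $G_1,\dots,G_r$. Project onto the $(b,\beta)$-space.

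This gives $O(1)$ cells $\tau$, each of bounded complexity. The set of tuples $(D_1,\dots,D_r)$ whose intersection meets $S\setminus H(b,\beta)$ is the same for all $(b,\beta)$ in one cell. For each cell on which $w(S\setminus H(b,\beta))\le t+\gamma$, add to $L'$ the pair
$$Q_\tau=\bigcap_{(b,\beta)\in\tau}H(b,\beta),\qquad E_\tau=S\setminus Q_\tau=\bigcup_{(b,\beta)\in\tau}\big(S\setminus H(b,\beta)\big).$$
All the sets in the last union meet the same tuples, so $w(E_\tau)\le t+\gamma$. Also $K\subseteq S\subseteq Q_\tau\cup E_\tau$. Hence the pair is a $(t+\gamma)$-constraint, and its complexity is bounded by Fact 1.

Finally, let $(Q,E)$ be a removed member. By (1), every open halfspace $H\supseteq Q$ has $w(S\setminus H)\le t+\gamma$, so it contains one of the added sets $Q_\tau$. Since $Q$ is the intersection of such halfspaces, $Q\supseteq Q(L')$.

There are $O(\log(n+2))$ rounds. Apart from its call to Cover, a round takes time linear in the number of remaining members. ■

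### 3.3 Following All the Paths That Remain

**Lemma 3** *For $0\le k\le d$ there is a procedure $\mathrm{Clear}(V,k)$ as follows. Given a set $V$ of bounded complexity and dimension at most $k$, it returns a list $M$ of $k\gamma$-constraints of bounded complexity with $V\cap Q(M)=\emptyset$. The list has length $O(1)$ if $k=0$ and $\tilde O(h)$ otherwise. The procedure uses $\tilde O(h^k)$ traces, $\tilde O(h^k)$ calls to Cover with $r+1$ lists, and $\tilde O(h^{k+1})$ other operations.*

**Proof:** We use induction on $k$. If $k=0$, then $V$ consists of $O(1)$ points. We trace each $x\in V$, record $\{x\}$, and return the constraints $(H_x,\emptyset)$.

Let $k\ge1$. For an internal node $v$ put
$$W_v=V\cap\{q_v=0\}\cap\overline{V\cap\{q_v\ne0\}}.$$
This set has bounded complexity, and by Fact 4 its dimension is at most $k-1$. The sign of $q_v$ is locally constant on $V\setminus W_v$. It is therefore constant on every connected subset of $V\setminus W_v$.

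Start with $N_0=\{\text{root}\}$ and an empty list $L$. For $i=0,\dots,h-1$, perform the following *stage*.

1. For each $v\in N_i$, call $\mathrm{Clear}(W_v,k-1)$ and append the result to $L$.
2. Apply Lemma 2 to $L$, obtaining a list $L_i$ of $k\gamma$-constraints. The list $L$ itself is kept.
3. Use Fact 2 to partition $V\cap Q(L_i)$ into connected cells, and trace the sample point of each cell. Let $N_{i+1}$ be the set of children of nodes in $N_i$ that these points reach.

After the last stage, record each cell $\pi$ of that stage whose sample point reaches a leaf in $N_h$. For each such cell put $Q_\pi=\bigcap_{x\in\pi}H_x$. Return the list $M$ that consists of $L_0,\dots,L_{h-1}$ and the pairs $(Q_\pi,\emptyset)$.

*Correctness.* We claim:

(∗) If a cell $\pi$ of stage $i$ meets $C_v$ for some $v\in N_i$, then $\pi\subseteq C_{v'}$ for a child $v'$ of $v$, and $v'\in N_{i+1}$.

Indeed, $v$ and all its ancestors belong to $N_0\cup\dots\cup N_i$. The set $Q(L_i)\subseteq Q(L)$ avoids $W_u$ for each such node $u$. Since $\pi$ is connected, each $q_u$ has constant sign on $\pi$. Thus all the points of $\pi$, including the sample point, reach the same child of $v$.

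By (∗), each recorded cell lies in the set $C_v$ of a single leaf. The cells have bounded complexity by Fact 2, so they are pieces, and each $Q_\pi$ has bounded complexity. Once $\pi$ is recorded we have $K\subseteq Q_\pi$, so $(Q_\pi,\emptyset)$ is a constraint.

Suppose that $y\in V$ lies in every $Q(L_i)$. Then $y$ lies in a cell of every stage. By (∗) and induction, $y$ reaches a node of every $N_i$. So $y$ lies in a recorded cell $\pi$, and $y\notin H_y\supseteq Q_\pi$. Hence $V\cap Q(M)=\emptyset$.

*Size.* Let $n$ be the largest size of a set $N_i$. Then $|L|=\tilde O(nh^2)$, so each $L_i$ has $O(\log nh)$ members. By Fact 2, each stage has $(\log nh)^{O(1)}$ cells. Thus $n\le(\log nh)^{O(1)}$, which forces $n=\tilde O(1)$. It follows that $|M|=\tilde O(h)$.

*Cost.* The procedure makes $\tilde O(h)$ recursive calls, traces and calls to Cover. The list $L$ has length $\tilde O(h)$ if $k=1$, and $\tilde O(h^2)$ if $k\ge2$. In both cases the $h$ stages take $\tilde O(h^{k+1})$ other operations. The stated bounds follow by induction. ■

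We can now complete the proof of Lemma 1. Call $\mathrm{Clear}(\mathbb R^d,d)$. It returns $\tilde O(h)$ $d\gamma$-constraints whose convex sets have no common point. By Helly's theorem, some $d+1$ of them, say $(Q_0,E_0),\dots,(Q_d,E_d)$ with repetitions allowed, already have $Q_0\cap\dots\cap Q_d=\emptyset$. We find them by exhaustive search in time $\tilde O(h^{d+1})$, and return
$$S=E_0\cup\dots\cup E_d.$$
Every point of $K$ misses some $Q_j$, and so lies in $E_j$. Thus $K\subseteq S$, and $w(S)\le(d+1)d\gamma=\epsilon$.

The set $S$ is a union of $d+1$ sets of bounded complexity, which gives (a). The bounds used along the way are not circular. Those for the sets $V$ are determined for $k=d,\dots,0$ in turn, and then those for the returned constraints are determined for $k=0,\dots,d$.

**Running time analysis.** A call to Cover with $r\le d$ lists makes $\tilde O(h^d)$ traces, $\tilde O(h^d)$ calls with $r+1$ lists, and $\tilde O(h^{d+1})$ other operations. The inner calls again have constant parameters $c,\epsilon,m$. A call with $d+1$ lists takes constant time. This gives (b) and proves Lemma 1. ■

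With $r=0$ and $\epsilon=1/2$, Cover returns a set of weight less than 1, which must be empty. Then $K=\emptyset$, and we have proved the following.

**Theorem 1** *Given a cut tree of depth $h$ on $\mathbb R^d$, one can find $\tilde O(h^{d^2+d})$ pieces whose union $X$ has this property: for every $y\in\mathbb R^d$ there is an $x\in X$ with $a(x)\cdot(y-x)\le0$. The algorithm is deterministic, and uses $\tilde O(h^{d^2+d})$ traces and $\tilde O(h^{d^2+d+1})$ other operations.*

## 4 Maximizing Concave Functions

Let $\mathcal A$ be an evaluator for $(\mathcal P,F)$ that runs in time $T$. Each cut tree below runs $\mathcal A$ a constant number of times, so it has depth $O(T)$ and a trace takes time $O(T)$.

Whenever $\mathcal A$ separates $x$ by a polynomial $p$, we set $a(x)=\nabla p(x)$. By concavity,
$$a(x)\cdot(y-x)\ge p(y)-p(x)>0\qquad\text{for all }y\in\mathcal P. \tag{2}$$

### 4.1 Finding the Affine Hull

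We first look for a point of $\mathcal P$ in a given open halfspace $\{x:b\cdot x>\beta\}$. If $b\cdot x\le\beta$, set $a(x)=b$. Otherwise run $\mathcal A$, and set $a(x)=0$ if $x\in\mathcal P$.

Suppose that $y$ is a point of the kind we want. Then $a(x)\cdot(y-x)>0$ for every $x$ that is not of this kind. By Theorem 1, some recorded piece must therefore consist of such points, and we can take one of them. If no piece does, there is no such point.

One call, with the whole space as the halfspace, decides whether $\mathcal P$ is empty. Given some points of $\mathcal P$, write their affine hull as an intersection of at most $d$ hyperplanes, and search both open sides of each. This either enlarges the hull or shows that it contains $\mathcal P$.

After $O(d^2)$ calls we have affinely independent points of $\mathcal P$ that span its affine hull. If there is only one, we are done. Otherwise we restrict the problem to the hull. We may thus assume that $\mathcal P$ has a known interior point $z$, the barycenter of the points found.

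### 4.2 Finding the Supremum

The polynomial that $\mathcal A$ returns at $x\in\mathcal P$ need not give a supergradient, because it may agree with $F$ only on a set of lower dimension. We therefore run $\mathcal A$ again, symbolically, at
$$x'=x+\varepsilon_0(z-x)+(\varepsilon_1,\dots,\varepsilon_d),\qquad 1\gg\varepsilon_0\gg\varepsilon_1\gg\dots\gg\varepsilon_d>0 .$$
If $q$ is a nonzero comparison polynomial, then $q(x')$ is a nonzero polynomial in the $\varepsilon_i$. Its $O(1)$ coefficients are polynomials in $x$ of degree at most $\delta$, and their signs determine its sign. So this run is also polynomial in $x$. Let $f$ be the polynomial it returns, and set $a(x)=\nabla f(x)$.

Choose real values for $\varepsilon_0,\dots,\varepsilon_d$ in turn, each sufficiently small. Then $x'$ is interior to $\mathcal P$ and follows the simulated path, and no nonzero comparison on that path vanishes at $x'$. So $F=f$ near $x'$, and concavity gives $F(y)\le f(x')+\nabla f(x')\cdot(y-x')$ for all $y\in\mathcal P$. Letting $x'$ tend to $x$, we get
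$$F(y)\le f(x)+a(x)\cdot(y-x)\quad(y\in\mathcal P),\qquad f(x)\le\sup_{\mathcal P}F. \tag{3}$$
If $F$ is continuous, we also get $f(x)=F(x)$.

Apply Theorem 1 to this cut tree, and let $y\in\mathcal P$. Some recorded $x$ has $a(x)\cdot(y-x)\le0$. By (2) it lies in $\mathcal P$, and by (3) we have $F(y)\le f(x)$. Consequently
$$\sup_{\mathcal P}F=\max_\pi\ \sup_{x\in\pi}f_\pi(x),$$
where $\pi$ ranges over the recorded pieces inside $\mathcal P$, and $f_\pi$ is the polynomial of the leaf of $\pi$. Each inner supremum takes constant time by Fact 1.

If $F$ is continuous and $y$ is a maximizer, then the point $x$ above is a maximizer too. So we can find one by examining the pieces.

### 4.3 Using a Parallel Evaluator

Suppose that $\mathcal A$ makes its comparisons in $T_p$ rounds of at most $P$ each, where the polynomials of a round depend only on the outcomes of earlier rounds. We replace a round of $n$ comparisons by $O(\log 2n)$ comparisons of bounded degree, at a cost of $O(n)$ operations.

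Apply Fact 5 with $\eta=1/4$ to the unresolved polynomials. The relation is "does not have constant sign on", and the ranges are the sets whose complexity is at most that of the cells in Fact 2. Build a cylindrical decomposition for the sublist, and locate $x$ in it with $O(1)$ comparisons.

Every member of the sublist has constant sign on the cell of $x$. Hence so do at least three quarters of the unresolved polynomials. Read their signs at the sample point, and repeat with the rest.

The cut trees above now have depth $O(T_p\log2P)$, and a trace still takes time $O(T)$. We have proved our main theorem.

**Theorem 2** *Fix $d$ and $\delta$. Let $F$ be concave on a convex set $\mathcal P\subseteq\mathbb R^d$, and let $\mathcal A$ be an evaluator for $(\mathcal P,F)$ of degree $\delta$ that runs in time $T$. Let $h=T$, or let $h=\max\{2,\min\{T,T_p\log2P\}\}$ if $\mathcal A$ makes its comparisons in $T_p$ rounds of at most $P$ each. There is a deterministic algorithm that runs in time*
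$$O\big(T\,h^{d^2+d}\,(\log h)^{O(1)}\big)$$
*and either reports that $\mathcal P$ is empty or computes $\sup_{\mathcal P}F$, which may be infinite. If $F$ is continuous on $\mathcal P$ and has a maximizer, the algorithm also finds one.*

## 5 Approximate Evaluators in Any Fixed Dimension

Cutting-plane methods are known to tolerate certain approximate oracles [12]. Theorem 1 lets us exploit this with no dependence on the size of the numbers.

**Theorem 3** *Fix $d$ and $\delta$, and let $\alpha\ge1$. Let $\mathcal P\subseteq\mathbb R^d$ be nonempty, bounded and convex, and let $F$ be the minimum of finitely many concave polynomials $p_i$. Let $\mathcal A$ be polynomial in $x$ with degree $\delta$. Suppose that it separates the points outside $\mathcal P$ as an evaluator does, and that for $x\in\mathcal P$ it returns some $p_i$ with $p_i(x)\le\alpha F(x)$. Then within the time bound of Theorem 2 one can find $\bar x\in\mathcal P$ and $p_j$ such that*
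$$\max_{\mathcal P}F\ \le\ p_j(\bar x)\ \le\ \alpha F(\bar x)\ \le\ \alpha\max_{\mathcal P}F .$$

**Proof:** The set $\mathcal P$ is the intersection of the sets $\{p\ge0\}$ over all the separating polynomials, so it is compact. For $x\in\mathcal P$ let $a(x)$ be the gradient at $x$ of the returned polynomial, and apply Theorem 1.

For each recorded piece $\pi\subseteq\mathcal P$, maximize the polynomial of its leaf over the closure of $\pi$. Let $\bar x$ and $p_j$ give the largest value. The inequality $p_j\le\alpha F$ holds on the piece, and so by continuity it holds at $\bar x$.

Let $y$ maximize $F$. Some recorded $x$ has $a(x)\cdot(y-x)\le0$, and $x\in\mathcal P$ by (2). If $p_i$ is the polynomial returned at $x$, concavity gives
$$F(y)\le p_i(y)\le p_i(x)\le p_j(\bar x).\qquad■$$

## 6 A Lower Bound for Quadratic Comparisons

We construct an evaluator that can skip ahead along a long chain of secret keys, because the point it is given supplies the keys. A maximization algorithm has no such point, and must follow the chain one key at a time. Hiding one search inside each step of another is a familiar device; see for instance [10]. Here quadratic comparisons allow the same coordinates to carry keys at many levels of the nesting.

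**Theorem 4** *Let $\ell,n\ge1$ and $d\ge2n+2\ell-1+\ell(\ell+1)/2$ be fixed. There is an evaluator in dimension $d$, with quadratic comparisons, linear separating polynomials and a linear $F$, that has the following property. For infinitely many $T$ there is a family of inputs on which it runs in time $T$, while every algorithm that computes $\max_{\mathcal P}F$ on this family reads*
$$\Omega\big((T/\log T)^{\ell(n+1)}\big)$$
*input entries in the worst case. This holds even for randomized algorithms with success probability $1/4$.*

Take $\ell=\lfloor\sqrt{2d/3}\rfloor$ and $n$ as large as possible. The exponent is then $(\sqrt{2/27}-o(1))d^{3/2}$, which exceeds $d^{3/2}/4$ for large $d$.

**Proof:** The coordinates of a point $x$ are

- $s_1,\dots,s_\ell$;
- the entries of a symmetric $\ell\times\ell$ matrix $Y$;
- $g_1,\dots,g_n$;
- $z_b$ for $1-\ell\le b\le n-1$.

Any other coordinates will be zero on $\mathcal P$. Put $\Gamma_{jk}=Y_{jk}-s_js_k$. Entries of $g$, and rows of the matrices $\Lambda$ below, are taken to be zero when their index is outside $[1,n]$.

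*The instance.* Take a complete $m$-ary tree with $\ell(n+1)$ levels below the root, and let $N$ be the number of non-root nodes. From top to bottom, give the levels the *types*
$$(1,0),(1,1),\dots,(1,n),\ (2,0),\dots,(\ell,n).$$
A depth-first traversal opens each non-root node $u$ at a time $t^-(u)$ and closes it at a time $t^+(u)$. These times are $1,\dots,2N$. Let $u_1,\dots,u_N$ be the nodes in order of closing.

Each node has an independent uniform *key* $\kappa_u\in\{1,\dots,B\}$, where $B=4N$. Let $\varepsilon_1=1/(100\ell^2B)$ and $\varepsilon_{t+1}=\varepsilon_t^4$. The keys determine a vector $s^*\in\mathbb R^\ell$ and an $n\times\ell$ matrix $\Lambda^*$, as sums of the following contributions.

- A node $u$ of type $(i,0)$ contributes $\kappa_u\varepsilon_{t^-(u)}$ to $s^*_i$.
- A node $u$ of type $(i,a)$ with $a\ge1$ contributes $\kappa_u\varepsilon_{t^+(u)}$ to $\Lambda^*_{ai}$.

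The contributions attached to times after $t$ sum to at most $2B\varepsilon_t^4$, and all the contributions together sum to less than 1. Define $x^*$ by $s^*$ and
$$Y^*_{jk}=s^*_js^*_k,\qquad g^*=\Lambda^*s^*,\qquad z^*_b=\sum_j s_j^*\,g^*_{b+j}.$$
Let $\mathcal P=\{x^*\}$ and $F(x)=s_1$.

The *state* at a given time is the pair of partial sums for $s^*$ and $\Lambda^*$ over the nodes closed so far. For a node $u$, write $(\sigma,\Lambda)$ for the state when it opens, and $(\sigma',\Lambda')$ for the state just after it closes.

The input has a record for each pair $(u_t,\kappa)$. The record is blank unless $\kappa=\kappa_{u_t}$. In that case it holds the state just after $u_t$ closes and, if $t<N$, the key of $u_{t+1}$. The tree, the numbers $\varepsilon_t$ and the key of $u_1$ are public.

*The evaluator.* To *test* an inequality is to halt and return it if $x$ violates it. Every tested inequality will be linear and valid at $x^*$.

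The evaluator goes through the children of the root in order. At a node $u$ it knows $(\sigma,\Lambda)$. It computes from $x$ a *guess* for $\kappa_u$ and reads the corresponding record.

- If the record is not blank, it moves on to the next sibling.
- If the record is blank, it *enters* $u$ and treats the children of $u$ in the same way.

Suppose that it has entered $u$ and has passed all the children of $u$, if there are any. Then the last nonblank record, or the public key, has revealed $\kappa_u$. It reads the record of $u$ and tests the *closing inequalities* of $u$, given below. We will show that one of these must fail.

If the evaluator passes all the children of the root, it knows $x^*$. It then tests the inequalities that express $x=x^*$, and returns $s_1$.

*Nodes of type $(i,0)$.* Let $\varepsilon=\varepsilon_{t^-(u)}$. Then $|s_i^*-\sigma_i-\kappa_u\varepsilon|\le2B\varepsilon^4\le\varepsilon/4$. The evaluator tests
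$$\varepsilon/2\le s_i-\sigma_i\le(B+\tfrac12)\varepsilon .$$
It then finds by binary search a guess $\kappa\in\{1,\dots,B\}$ such that $\mu=\sigma_i+\kappa\varepsilon$ satisfies $|s_i-\mu|\le\varepsilon/2$.

If the guess is wrong, then $|s_i^*-\mu|\ge3\varepsilon/4$. So on entering $u$ the evaluator may test $Y_{ii}-2\mu s_i+\mu^2\ge\varepsilon^2/2$. The left side equals $\Gamma_{ii}+(s_i-\mu)^2$, so any point that continues below $u$ has
$$\Gamma_{ii}\ge\varepsilon_{t^-(u)}^2/4. \tag{4}$$
The closing inequalities are $|s_i-\sigma_i-\kappa_u\varepsilon|\le\varepsilon/4$. They hold at $x^*$, and they fail at $x$ when the guess is wrong.

*Nodes of type $(i,a)$ with $a\ge1$.* Let $\varepsilon=\varepsilon_{t^+(u)}$, $\eta=2B\varepsilon^4$ and $b=a-i$. The evaluator has entered the ancestor of type $(i,0)$, so (4) gives $\Gamma_{ii}\ge\varepsilon^2/4$. Put
$$\rho=z_b-\sum_js_j\,g_{b+j}-\sum_{j,k}\Lambda_{b+j,k}\,\Gamma_{jk}.$$
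The guess is an element of $\{1,\dots,B\}$ nearest to $\rho/(\varepsilon\Gamma_{ii})$. It is found by binary search on the signs of the quadratic polynomials $\rho-(\kappa+\frac12)\varepsilon\Gamma_{ii}$.

The closing inequalities are the following, for all $k$, all $j>i$ and all $a'$:
$$|s_k|\le1,\qquad |s_j-\sigma'_j|\le\eta,\qquad |Y_{jk}-\sigma'_js_k|\le\eta, \tag{5}$$
$$\Big|g_{a'}-\sum_k\Lambda'_{a'k}s_k\Big|\le\ell\eta,\qquad \Big|z_b-\sum_{j',k}\Lambda'_{b+j',k}Y_{j'k}\Big|\le\ell^2\eta. \tag{6}$$
They hold at $x^*$. Indeed, the contributions missing from $\Lambda'$ are attached to times after $t^+(u)$. So are those missing from $\sigma'_j$ for $j>i$, because nodes of type $(j,0)$ lie on a lower level than $u$.

Suppose that $x$ satisfies (5) and (6). By (5), $|\Gamma_{jk}|\le2\eta$ whenever $\max(j,k)>i$. By (6) and $|s_j|\le1$,
$$\Big|\rho-\sum_{j,k}(\Lambda'-\Lambda)_{b+j,k}\,\Gamma_{jk}\Big|\le2\ell^2\eta .$$
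The matrix $\Lambda'-\Lambda$ comes from the subtree of $u$. Its entries are less than 1, and its $(a,i)$ entry is $\kappa_u\varepsilon$. Its other nonzero entries lie in columns $k>i$, or in column $i$ and rows greater than $a$.

Since $b+i=a$, every nonzero term of the sum other than $\kappa_u\varepsilon\Gamma_{ii}$ has $\max(j,k)>i$. Hence $|\rho-\kappa_u\varepsilon\Gamma_{ii}|\le4\ell^2\eta$, and
$$\Big|\frac{\rho}{\varepsilon\Gamma_{ii}}-\kappa_u\Big|\le\frac{8\ell^2B\varepsilon^4}{\varepsilon^3/4}=32\ell^2B\varepsilon<\frac12 .$$
So the guess is right. A wrong guess therefore implies that a closing inequality fails.

It follows that the evaluator is correct and never leaves a node it has entered. It handles at most $m$ nodes on each level, each in time $O(\log B)$. Thus it runs in time $T=O(m\log m)$.

*The cost of maximization.* Consider a deterministic algorithm that reads at most $N-2$ records. Modify its run as follows: if its $j$-th read is of a record of some $u_t$ with $t>j$, answer "blank".

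In the modified run, the address of the $j$-th read depends only on the keys of $u_1,\dots,u_j$. So that read is answered falsely with probability at most $1/B$. The output of the modified run does not depend on the key of $u_N$. This node has type $(1,0)$, so once the other keys are fixed, the $B$ values of its key give different values of $\max F=s_1^*$. The modified output is thus correct with probability at most $1/B$.

The real run therefore succeeds with probability at most $(N-1)/B<1/4$. The same holds for a randomized algorithm, by fixing its coins. Since $N\ge m^{\ell(n+1)}$, the theorem follows. ■

## 7 Applications

Theorem 2 applies to all the parametric graph problems considered in [15]. These include maximum flow, shortest $s$-$t$ paths and minimum spanning trees, with edge weights that are concave polynomials of fixed degree in $d$ parameters. In each case the exponent of the running time is $O(d^2)$, whatever the degree.

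For example, consider minimum spanning trees in a connected graph with $m$ edges. The only comparisons needed are those that sort the edges, which take $O(\log m)$ rounds and $O(m\log m)$ time [9]. So $h=O(\log^2m)$, and the largest weight of a minimum spanning tree over all parameter values can be computed in time $O(m\log^{2d^2+2d+2}m)$. The power of the logarithm obtained from [15] is exponential in $d$.

Theorem 3 applies to the traveling salesman problem with such edge lengths. Let $\mathcal P$ be a nonempty bounded region given by polynomially many concave polynomial inequalities of fixed degree. Suppose that on $\mathcal P$ the lengths are nonnegative and satisfy the triangle inequality. As observed in [15], Christofides' algorithm [6] is an approximate evaluator, with $\alpha=3/2$. For every fixed $d$, we thus find in polynomially many operations a parameter point whose shortest tour is at least $2/3$ as long as the shortest tour at any other point of $\mathcal P$.

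## 8 Conclusions and Open Problems

For every fixed degree $\delta\ge2$ and all large $d$, the best exponent for non-linear parametric search lies between $d^{3/2}/4$ and $d^2+d+1$. It is polynomial in the dimension, and it is larger than in the linear case. The hard instances have a linear objective and linear separating polynomials, so the extra cost comes from the comparisons alone. Two questions remain.

- What is the true order of the exponent? In Section 6, nesting $\ell$ groups of keys costs about $\ell^2/2$ coordinates. A construction that used only $O(\ell)$ would give a quadratic lower bound.
- Our constants and powers of logarithms come from repeated quantifier elimination. Can they be made singly exponential in a power of $d$?
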